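# Closed-Form Normalization and Polynomial-Time Sampling for Riemannian Gaussian Distributions on Large Correlation Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The quotient-affine Riemannian Gaussian on $p\times p$ correlation matrices has a normalizing constant that depends on its center $\bar C$. The constant is an integral in $p(p-1)/2$ variables, and each value of the integrand requires a global minimization. We evaluate it in high dimension when $p\sigma^2$ is of order one. Its logarithm is a center-free term plus an explicit log determinant in the Hadamard product $\bar C\circ\bar C^{-1}$. For well-conditioned centers the determinant term varies by order $p$, while the error stays bounded. For any center the error is controlled by a computable index $\gamma$. The drift term ignored by Fréchet estimation has worst-case order $\sqrt{\gamma/p}$. We also construct an importance sampler whose efficiency is bounded below in terms of $\gamma$, independently of dimension. When $p\sigma^2$ is below an absolute constant, sampling and normalization take polynomial time at every center, up to an exponentially small error.

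## 1 Introduction

Functional connectivity studies and portfolio analyses produce correlation matrices with tens or hundreds of rows. These observations lie in the open elliptope
$$\mathcal C_p^+=\{C\in\mathbb S^p: C\succ0,\ \operatorname{diag}(C)=\mathbf 1\},$$
where $\mathbb S^p$ is the space of real symmetric matrices. The elliptope is the quotient of the symmetric positive definite (SPD) cone by changes of marginal scale, and it inherits the quotient-affine metric (David and Gu, 2019; Thanwerdas and Pennec, 2021). You (2026) introduced the Riemannian Gaussian for this metric. The present paper determines its normalizing constant and shows how to sample from it when $p$ is large.

The normalizer $Z(\bar C,\sigma)$ enters every likelihood comparison between centers. You (2026) proved that it depends on $\bar C$ for $p=3$ and small $\sigma$. His computations reach $p=5$, where the effective sample size of importance sampling is already below eight percent. That paper asks for approximations at finite dispersion, for proposals that are not merely local, and for a criterion saying when normalization affects inference.

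The closest earlier results concern the SPD cone, where homogeneity makes the normalizer free of the center (Said et al., 2017). That normalizer is a Pfaffian (Santilli and Tierz, 2021). Its logarithm is known at leading order $p^2$ when $p\sigma^2$ is fixed (Heuveline et al., 2021; Said et al., 2023). These calculations use orthogonal invariance, which the quotient lacks, and the center dependence studied here appears only at order $p$. The rejection sampler of Maia et al. (2025) applies to general manifolds, but it needs the cut locus and deteriorates with dimension. The quotient has curvature of both signs (Thanwerdas and Pennec, 2022), so a local distance minimizer need not be presumed global. Uniqueness of the logarithm is known at the identity center; Archakov and Hansen (2026) review its history. Kuketayev (2026) obtains a limit law for the distance between nearby matrices at fixed $p$.

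We work at the scale $\sigma^2\asymp1/p$. Typical observations then lie at distance of order $\sqrt p$ from the center, beyond the reach of local expansions. Theorem 1 gives a closed form for $\log Z$ with an error bound valid at every center. Theorem 2 finds the order of the drift term in the likelihood equation. Theorem 3 gives a sampler with dimension-free efficiency, and shows that Newton's method finds the global distance minimizer for its proposals. Theorem 4 covers all centers, including nearly singular ones with a dominant factor, when $p\sigma^2$ is below an absolute constant.

Section 2 develops the geometry of a fiber. Section 3 states the formula for the normalizer, Section 4 draws its consequences for inference, and Section 5 treats computation. Section 6 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Quotient-affine geometry along the fibers

We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector. The Schatten norms are $\|\cdot\|_q$, with $\|\cdot\|_F=\|\cdot\|_2$. The symmetric and skew parts of $Y$ are $Y_+$ and $Y_-$.

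### 2.1 The model

Let $d_{\rm AI}(\Sigma_1,\Sigma_2)=\|\log(\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2})\|_F$, and let $\pi$ map a covariance matrix to its correlation matrix. The quotient-affine distance is
$$\rho(C_1,C_2)=\min_D d_{\rm AI}(C_1,DC_2D),$$
where $D$ ranges over positive diagonal matrices. The map $\pi$ is a Riemannian submersion, the minimum is attained, and cut loci have volume zero (You, 2026, Proposition 1). The Riemannian Gaussian with center $\bar C$ and scale $\sigma$ is
$$P(dC)=Z(\bar C,\sigma)^{-1}\exp\{-\rho(\bar C,C)^2/(2\sigma^2)\}\,d\mathrm{vol}_{\rm QA}(C).$$

### 2.2 Whitened rescalings and the factor index

The center acts on the problem through the way diagonal rescalings look after whitening. Put
$$B=\bar C\circ\bar C^{-1},\qquad \mathfrak h=\{\bar C^{-1/2}\operatorname{Diag}(a)\bar C^{1/2}:a\in\mathbb R^p\}.$$
The matrix $B$ is the relative gain array of Bristol (1966). The space $\mathfrak h$ is a commutative matrix algebra that contains $I$, and its elements have real spectra. For $Y\in\mathfrak h$ with coefficient vector $a$,
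$$\operatorname{tr}Y^2=\|a\|^2,\qquad \|Y\|_F^2=a^TBa,\qquad |Y|^2:=\|Y_+\|_F^2=\tfrac12a^T(I+B)a. \tag{1}$$
Since $\operatorname{tr}Y^2=\|Y_+\|_F^2-\|Y_-\|_F^2$, we have $\|Y_-\|_F\le|Y|\le\|Y\|_F\le\sqrt2|Y|$. We also recover the inequality $B\succeq I$ of Fiedler (1961). Gradients, Lebesgue measure, and traces and determinants of quadratic forms on $\mathfrak h$ refer to the norm $|\cdot|$. Let $X_1,\dots,X_p$ be an orthonormal basis.

**Definition 1 (Factor index).** The factor index of the center is
$$\gamma=\gamma(\bar C)=\max\Big\{\Big\|\sum_aX_aX_a^T\Big\|,\ \Big\|\sum_aX_a^TX_a\Big\|\Big\}.$$

**Lemma 1 (Size of the index).** *With $Q=2(I+B)^{-1}$, the index is the larger of the top eigenvalues of $\bar C^{-1}(Q\circ\bar C)$ and $\bar C(Q\circ\bar C^{-1})$. It satisfies*
$$\max\Big\{1,\frac{2\lambda_{\max}(\bar C)}{1+\lambda_{\max}(B)}\Big\}\le\gamma\le\frac{\lambda_{\max}(\bar C)}{\lambda_{\min}(\bar C)}.$$
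*If $\bar C$ is block diagonal with blocks of size at most $k$, then $\gamma\le2k$. In particular, $\gamma\le2p$ for every center.*

Thus $\gamma$ is bounded for well-conditioned centers, and for centers with small blocks however singular. It is of order $p$ for an equicorrelation matrix with fixed positive correlation.

### 2.3 Disintegration of the SPD Gaussian

For $U\in\mathbb S^p$ and $X\in\mathfrak h$, define
$$C(U)=\pi(\bar C^{1/2}e^U\bar C^{1/2}),\qquad U^X=\log(e^{X/2}e^Ue^{X^T/2}),\qquad f_U(X)=\tfrac12\|U^X\|_F^2.$$
Then $(U^X)^Y=U^{X+Y}$, the fiber over $C(U)$ is $\{U^X:X\in\mathfrak h\}$, and $\rho(\bar C,C(U))^2=2\min f_U$. Let $H(U)$ be the Hessian of $f_U$ at zero. Let $G(U)$ be the affine-invariant metric of the fiber in the coordinate $X$. It is constant along the fiber.

Write $u_1\ge\dots\ge u_p$ for the eigenvalues of $U$. Put $x_{ij}=(u_i-u_j)/2$ and $\psi(x)=x\coth x$, with $\psi(0)=1$.

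**Lemma 2 (Fiber calculus).** *We have $Df_U(0)[Y]=\operatorname{tr}(UY)$. With entries taken in an eigenbasis of $U$,*
$$H(U)[Y,Y]=\sum_{i,j}\big\{\psi(x_{ij})(Y_+)_{ij}^2-x_{ij}(Y_+)_{ij}(Y_-)_{ij}\big\},$$
$$G(U)[Y,Y]=\tfrac12\operatorname{tr}Y^2+\tfrac12\|e^{-U/2}Ye^{U/2}\|_F^2.$$
*Consequently,*
$$(1-\|U\|)I\preceq H(U)\preceq(1+2\|U\|)I,\qquad e^{-2\|U\|}I\preceq G(U)\preceq e^{2\|U\|}I. \tag{2}$$

In logarithmic coordinates the affine-invariant volume is $e^{V(U)}dU$, where $V(U)=\sum_{i<j}\log(\sinh x_{ij}/x_{ij})$. The logarithm of the SPD Riemannian Gaussian centered at $I$ therefore has the law
$$\mu(dU)=Z_+(\sigma)^{-1}\exp\{-\|U\|_F^2/(2\sigma^2)+V(U)\}\,dU.$$
Neither $\mu$ nor $Z_+$ involves $\bar C$.

**Proposition 1 (Disintegration).** *For almost every $U$, the function $f_U$ has a unique minimizer $X^*$. Put $U^*=U^{X^*}$, $H_*=H(U^*)$, and $\Delta(Y)=f_{U^*}(Y)-f_{U^*}(0)$. In the coordinates $C=C(U)$ and $Y=-X^*$,*
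$$Z_+\,\mu(dU)=Z\,P(dC)\,e^{-\Delta(Y)/\sigma^2}\sqrt{\det G}\;dY. \tag{3}$$
*Hence, for bounded measurable $\phi$,*
$$Z\,\mathbb E_P\phi=Z_+\,\mathbb E_\mu\{W\phi(C(U))\},\qquad W=\frac1{\mathcal I\sqrt{\det G}},\qquad \mathcal I=\int_{\mathfrak h}e^{-\Delta(Y)/\sigma^2}dY. \tag{4}$$

This is the usual device of integrating out a group orbit. It transfers the problem to an orthogonally invariant random matrix.

## 3 The normalizing constant in high dimension

Fix any $T\ge1$. In Theorems 1–3 we assume
$$p\ge2,\qquad T^{-1}\le t:=p\sigma^2\le T.$$
The positive constants $c$ and $K$, and those implied by $O(\cdot)$, depend only on $T$. Two center-free scalars appear:
$$\alpha=\frac1{p^2}\,\mathbb E_\mu\sum_{i,j}\psi(x_{ij}),\qquad \kappa=\frac1{p^2}\,\mathbb E_\mu\sum_{i,j}e^{u_i-u_j}.$$

**Theorem 1 (Closed-form normalizer).** *For every center $\bar C\in\mathcal C_p^+$,*
$$\log Z(\bar C,\sigma)=\log Z_+(\sigma)+\frac p2\log\frac{\alpha}{2\pi\sigma^2}-\frac12\log\frac{\det(I+\kappa B)}{\det(I+B)}+O(\gamma). \tag{5}$$
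*Moreover, $1\le\alpha,\kappa\le K$, and*
$$\kappa=\Big(\frac{e^{t/2}-1}{t/2}\Big)^2+O(p^{-1/2}). \tag{6}$$

If $\beta_1,\dots,\beta_p\ge1$ are the eigenvalues of $B$, then (5) gives
$$\log\frac{Z(\bar C,\sigma)}{Z(I,\sigma)}=-\frac12\sum_{j=1}^p\log\frac{2(1+\kappa\beta_j)}{(1+\kappa)(1+\beta_j)}+O(\gamma).$$
Every logarithm in the sum is nonnegative. For example, if $\bar C$ consists of $p/2$ blocks of size two with correlation $\theta$, then
$$\log\frac{Z(\bar C,\sigma)}{Z(I,\sigma)}=-\frac p4\log\Big(1+\frac{\kappa-1}{\kappa+1}\,\theta^2\Big)+O(1),$$
uniformly over $-1<\theta<1$. The normalizer therefore varies exponentially in $p$, and the formula captures it up to a bounded factor. Using the limit in (6) in place of $\kappa$ adds $O(\sqrt p)$ to the error in (5).

## 4 Likelihood-based inference

### 4.1 An explicit likelihood

For observations $C_1,\dots,C_n$, Theorem 1 expresses the log likelihood as
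$$-\frac1{2\sigma^2}\sum_{i=1}^n\rho(\bar C,C_i)^2+\frac n2\log\frac{\det(I+\kappa B)}{\det(I+B)}+O(n\gamma),$$
plus a term free of the center. The correction costs $O(p^3)$ operations once $\kappa$ is known. Omitting it can distort the log odds between two mixture components by order $p$ for each observation.

### 4.2 The size of the drift term

The likelihood equation for the center differs from the Fréchet equation by
$$b(\bar C)=\mathbb E_P\{\operatorname{Log}_{\bar C}(C)\}=\sigma^2\nabla\log Z(\bar C,\sigma)$$
(You, 2026, Theorem 1). Lengths in the next result are Riemannian.

**Theorem 2 (Order of the drift).**

*(a) Every center satisfies $\|b(\bar C)\|\le K\sqrt{\gamma/p}$.*

*(b) For every integer $k$ with $2\le k\le cp$, some center with $\gamma\le2k$ satisfies $\|b(\bar C)\|\ge c\sqrt{k/p}$.*

*(c) If $p\ge K$, every center satisfies $cp\le\mathbb E_P\|\operatorname{Log}_{\bar C}(C)-b(\bar C)\|^2\le Kp$.*

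At the true center, the Fréchet estimating function $n^{-1}\sum_i\operatorname{Log}_{\bar C}(C_i)$ has bias $b$ and root mean squared noise of order $\sqrt{p/n}$. Its bias is negligible when $n\ll p^2/\gamma$. Part (b) shows that this threshold has the right order in the worst case. It is $p^2$ for centers with bounded index, and falls to $p$ when blocks contain a small fixed fraction of the variables.

## 5 Computation

### 5.1 Reweighting the projected SPD Gaussian

Identity (4) suggests proposing $C(U)$ with $U\sim\mu$. The fiber integral in $W$ can be avoided by using the weight
$$w(U)=\frac1{(2\pi\sigma^2)^{p/2}}\sqrt{\frac{\det H_*}{\det G(U)}}\ \exp\Big\{\frac{f_U(0)-f_U(X^*)-\frac12H_*[X^*,X^*]}{\sigma^2}\Big\}. \tag{7}$$

**Algorithm 1 (Sampler and normalizer estimator).**

1. Draw $U_1,\dots,U_N$ independently from $\mu$.
2. For each draw, run Newton's method on $f_{U_i}$ from zero, and compute $w_i$ from (7).
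3. Return $\widehat Z=Z_+N^{-1}\sum_iw_i$. Return $C(U_i)$ with probability proportional to $w_i$.

The guarantee below does not depend on how a failed Newton run is handled.

**Theorem 3 (Dimension-free importance sampling).** *Suppose $\gamma\le cp$. There is an event $\mathcal E$ with $\mu(\mathcal E)\ge1-e^{-cp}$ and the following properties.*

*(a) On $\mathcal E$, the global minimizer of $f_U$ is unique and $H_*\succeq I/2$. Newton's method from zero converges to it quadratically, with constants depending only on $T$.*

*(b) The normalized weight $\omega=Z_+w\mathbf 1_{\mathcal E}/Z$ satisfies*
$$\mathbb E_\mu\omega^2\le e^{K\gamma},\qquad \big|\mathbb E_\mu\{\omega\,\phi(C(U))\}-\mathbb E_P\phi\big|\le e^{-cp}\quad\text{whenever }0\le\phi\le1.$$

*(c) The matrix returned by Algorithm 1 has a law within total variation distance $(e^{K\gamma}/N)^{1/2}+(N+2)e^{-cp}$ of $P$. For every $\varepsilon>0$,*
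$$\Pr\big(|\widehat Z/Z-1|>\varepsilon+e^{-cp}\big)\le\frac{e^{K\gamma}}{N\varepsilon^2}+Ne^{-cp}.$$

For bounded $\gamma$, the number of proposals needed does not grow with $p$. It is polynomial in $p$ when $\gamma=O(\log p)$. By Lemma 2, a Newton step or a weight costs $O(p^4)$ operations. One evaluation of the chart volume in You (2026) costs $O(p^6)$.

Step 1 needs a Haar orthogonal matrix and a draw from the log-concave density of the ordered eigenvalues. The latter takes polynomial time at any fixed accuracy (Lovász and Vempala, 2006).

### 5.2 Arbitrary centers

A second method requires no control of $\gamma$. The horizontal space
$$\mathcal H=\{U\in\mathbb S^p:\operatorname{tr}(UY)=0\text{ for all }Y\in\mathfrak h\}$$
is isometric to the tangent space at $\bar C$. On it define
$$q(U)=\exp\{-\|U\|_F^2/(2\sigma^2)+V(U)\}\,\frac{\det H(U)}{\sqrt{\det G(U)}}.$$

**Theorem 4 (Log-concavity at every center).** *There are absolute constants $t_0,m_0,c_0>0$ with the following property. Let $p\ge2$, $0<p\sigma^2\le t_0$, $\bar C\in\mathcal C_p^+$, and $\mathcal U=\{U\in\mathcal H:\|U\|\le m_0\}$.*

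*(a) On the convex set $\mathcal U$, we have $q>0$ and $\frac1{2\sigma^2}I\preceq-\nabla^2\log q\preceq\frac3{2\sigma^2}I$.*

*(b) The integral $\int_{\mathcal U}q$ equals $Z(\bar C,\sigma)$ up to relative error $e^{-c_0/\sigma^2}$.*

*(c) If $U$ has density proportional to $q$ on $\mathcal U$, then the law of $C(U)$ is within total variation distance $e^{-c_0/\sigma^2}$ of $P$.*

The function $q$ is explicit, and evaluating it involves no optimization. The log-concave algorithms of Lovász and Vempala (2006) therefore sample $P$ and estimate $Z$ with error $\varepsilon+O(e^{-c_0/\sigma^2})$. Their number of arithmetic operations is polynomial in $p$, $1/\varepsilon$ and $\log(1/\sigma)$, uniformly over the elliptope. Here $1/\sigma^2\ge p/t_0$, so the second error term is exponentially small in $p$.

## 6 Discussion

At the scale $\sigma^2\asymp1/p$, the center dependence of the model is large but has a simple form. The factor index controls the accuracy of that form, the size of the drift, and the cost of importance sampling. The reason is that a fiber has dimension $p$ while a proposal has order $p^2$ random coordinates. When $\gamma\ll p$, the fiber Hessian is therefore nearly deterministic.

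The results have several limits. The constants have not been optimized, and we report no numerical experiments. For a dominant factor, $\gamma\asymp p$, the error in (5) is as large as its determinant term. Theorem 4 handles such centers only when $p\sigma^2\le t_0$. We have not shown that the remainder $O(\gamma)$ has optimal order, and the regime $p\sigma^2\to\infty$ is open.

Both samplers retain an exponentially small error. Theorem 3 computes distances for its own proposals and makes no claim about an arbitrary pair of matrices. Theorem 2 concerns the estimating equation, and turning it into risk bounds for estimators would require further analysis.

# Supplementary Materials

## S1 Auxiliary estimates

Constants $c,K$ may change between occurrences and may depend on $T$ and on stated norm bounds. The symbol $K_0$ denotes an absolute constant. For $X\in\mathfrak h$, put
$$\Phi(X)=\log(e^{X^T/2}e^{X/2}),\qquad r(X)=\|\Phi(X)\|_F.$$

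### S1.1 Standard tools

We say that a law satisfies $\mathrm{LSI}(s^2)$ if $\operatorname{Ent}(h^2)\le2s^2\mathbb E\|\nabla h\|^2$ for all smooth $h$. We use the following published results.

**(T1)** A density $e^{-\Lambda}$ on a convex set, with $\nabla^2\Lambda\succeq s^{-2}I$, satisfies $\mathrm{LSI}(s^2)$. Haar measure on $SO(p)$ satisfies $\mathrm{LSI}(K_0/p)$. The inequality tensorizes and passes to Lipschitz images. It implies $\operatorname{Var}h\le s^2\mathbb E\|\nabla h\|^2$, and $\mathbb Ee^{h-\mathbb Eh}\le e^{s^2L^2/2}$ for $L$-Lipschitz $h$ (Bakry et al., 2014; Meckes, 2019). It also implies $\mathbb Ee^{h-\mathbb Eh}\le\mathbb Ee^{s^2\|\nabla h\|^2}$ (Bobkov and Götze, 1999, Theorem 2.1).

**(T2)** Suppose a centered process vanishes at one index and has sub-Gaussian increments for a metric with covering numbers $N(\varepsilon)$. With probability at least $1-2e^{-y^2}$, its absolute supremum is at most $K_0\{\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon+y\operatorname{diam}\}$ (Vershynin, 2018, Theorem 8.1.6).

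**(T3)** For any norm $\|\cdot\|_\star$, the Euclidean unit ball is covered by $\exp\{K_0(\mathbb E\|\Xi\|_\star/\varepsilon)^2\}$ balls of radius $\varepsilon$ in that norm, where $\Xi$ is standard Gaussian. This is the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3).

**(T4)** For symmetric $A,A'$, we have $d_{\rm AI}(e^A,e^{A'})\ge\|A-A'\|_F$ (Bhatia, 2007, Theorem 6.1.4).

### S1.2 Dimension-free derivative bounds

A *direction* is either an element $E\in\mathfrak h$, with $\partial_E$ taken along $s\mapsto U^{sE}$, or a symmetric matrix $E$, with $\partial_E$ taken along $s\mapsto U+sE$. A *word* in $j$ directions is a product $A_0E_1A_1\cdots E_jA_j$. The directions may appear in any order and may be transposed. The $A_i$ are complex matrices of norm at most one that do not depend on the directions.

**Lemma S1.** *Suppose $\|U\|\le M$, and let constants depend only on $M$ and the order of differentiation.*

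*(a) Every derivative of $U$ is an integral of words against a measure of mass at most $K$. The same holds for derivatives of $\Phi(X)$ when $\|X\|\le M$. The quantities $H[Y,Y']$ and $G[Y,Y']$, and their derivatives, are such integrals of traces of words, with $Y,Y'$ among the directions.*

*(b) Let $F$ be the matrix of $H$ or $G$ in the basis $(X_a)$. For every $p\times p$ matrix $Q$,*
$$|\operatorname{tr}(Q\,\partial_EF)|\le K\sqrt{p\gamma}\,\|Q\|\|E\|_F,\qquad |\operatorname{tr}(Q\,\partial_E\partial_{E'}F)|\le K\gamma\|Q\|\|E\|_F\|E'\|_F, \tag{S1}$$
$$\|\partial_EF\|_F^2\le K\gamma\|E\|_F^2,\qquad \sum_{a,b}\|\nabla_UF_{ab}\|_F^2\le Kp\gamma. \tag{S2}$$

*Proof.* Let $\Sigma=e^U$. Write $\log\Sigma$ and the powers $\Sigma^v$, $|v|\le1$, as Cauchy integrals of $R_z=(z-\Sigma)^{-1}$. Use a fixed contour in the right half-plane surrounding $[e^{-M},e^M]$. We have $\partial R_z=R_z(\partial\Sigma)R_z$. According to the type of direction, $\partial_E\Sigma$ equals $(E\Sigma+\Sigma E^T)/2$ or $\int_0^1\Sigma^vE\Sigma^{1-v}dv$. Induction gives the claim for $U$. The same argument applies to $\Phi$, with transposed directions. The claims for $H$ and $G$ follow from
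$$H[Y,Y']=\operatorname{tr}(Y\partial_{Y'}U),\qquad 2G[Y,Y']=\operatorname{tr}(YY')+\operatorname{tr}(\Sigma^{-1}Y\Sigma Y'^T).$$

For (b), it suffices to treat one word. Consider $\mathcal T(A)=\sum_{a,b}Q_{ab}X_aAX_b$, allowing either family to be transposed. It is the product of a block row, $Q\otimes A$, and a block column. The row and column have operator norm at most $\sqrt\gamma$ and Frobenius norm at most $\sqrt{2p}$. Hence
$$\|\mathcal T(A)\|\le\gamma\|Q\|\|A\|,\qquad \|\mathcal T(A)\|_F\le\sqrt{2p\gamma}\,\|Q\|\|A\|.$$
The adjoint map has the same form. Duality and interpolation therefore give $\|\mathcal T(A)\|_F\le\gamma\|Q\|\|A\|_F$.

In the trace of a word, $X_a$ and $X_b$ divide the cycle into two arcs. The second bound on $\mathcal T$ gives the first inequality in (S1). For the second inequality, use the first bound when $E,E'$ lie in the same arc, and the third when they lie in different arcs.

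Bessel's inequality gives $\sum_b|\operatorname{tr}(AX_b)|^2\le2\|A\|_F^2$. Also, $\sum_a\|AX_a\|_F^2$ and $\sum_a\|X_aA\|_F^2$ are at most $\gamma\|A\|_F^2$. Together these give the first inequality in (S2). The second follows from $\sum_{a,b}\|X_aAX_b\|_F^2\le2p\gamma\|A\|^2$. ∎

Part (a) lets us bound all derivatives by Hölder's inequality for Schatten norms.

**Lemma S2.** *If $\xi$ is a centered random element of $\mathfrak h$ satisfying $\mathrm{LSI}(s^2)$, then $\mathbb E\|\xi\|_4^4\le10s^4p\gamma$.*

*Proof.* The covariance of $\xi$ is at most $s^2I$. Thus $0\preceq\mathbb E\xi^T\xi\preceq s^2\sum_aX_a^TX_a$, and $\|\mathbb E\xi^T\xi\|_F^2\le2s^4p\gamma$. The variance inequality in (T1), applied entrywise, gives
$$\mathbb E\|\xi^T\xi-\mathbb E\xi^T\xi\|_F^2\le s^2\,\mathbb E\sum_a\|X_a^T\xi+\xi^TX_a\|_F^2\le8s^4p\gamma.$$
Add the two bounds and use $\|\xi\|_4^4=\|\xi^T\xi\|_F^2$. ∎

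### S1.3 Localization of global minimizers

Put $r^*(U)=\sup\{r(X):f_U(X)\le f_U(0)\}$. The next lemma controls this radius without any condition on the center.

**Lemma S3.**

*(a) For all $U$ and $X$, we have $\|U^X\|\le\|U\|+\min\{r(X),\|X\|\}$, $\|U^X\|_F\ge\|U\|_F-r(X)$, and*
$$f_U(X)-f_U(0)\ge\langle U,\Phi(X)\rangle+\tfrac12r(X)^2. \tag{S3}$$

*(b) We have $r(X)\le|X|$. If $r(X)\le r_1$, then $|X|\le Kr(X)$, where $K$ depends only on $r_1$.*

*(c) Suppose $U$ is random and $\mathbb Ee^{\langle U,A\rangle}\le e^{s^2\|A\|_F^2/2}$ for all symmetric $A$. For $y\ge\max(1,K_0ps^2)$,*
$$\Pr(r^*>y)\le K_0e^{-y^2/(K_0s^2)}.$$

*Proof.* Let $g=e^{X/2}$. The operator-norm bound follows from the extreme singular values of $g$. Congruence invariance gives $\|U^X\|_F=d_{\rm AI}(e^{-\Phi(X)},e^U)$. The rest of (a) follows from the triangle inequality and (T4).

The path $v\mapsto e^{vX/2}e^{vX^T/2}$ has speed $|X|$, so $r(X)\le|X|$. For the converse, consider
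$$L(g)=\|g\|_F^2-p-2\log\det g=\operatorname{tr}\{e^{\Phi(X)}-I-\Phi(X)\}\le e^{r(X)}-1-r(X).$$
The eigenvalues of $g$ are positive, so $\operatorname{tr}g\ge p+\log\det g$. Therefore
$$\|g-I\|_F^2\le L(g)\le e^{r(X)}-1-r(X). \tag{S4}$$
Along $g_v=I+v(g-I)$ the eigenvalues are positive and affine in $v$. Thus $L(g_v)$ is convex, and $L(g_v)\le L(g)\le e^{r_1}$ on $[0,1]$. This bounds the singular values of $g_v$ away from zero. Now (b) follows from (S4) and $X=2\int_0^1(g-I)g_v^{-1}dv$.

For (c), consider the set $\{\Phi(X):r(X)\le y\}$. By (S4), the corresponding matrices $g$ lie in a ball of radius $e^{y/2}$ in the $p$-dimensional space $\mathfrak h$. By (T4), or the Lipschitz bound for the matrix logarithm, the map $g\mapsto\log(g^Tg)$ is $2e^{3y/2}$-Lipschitz on these matrices. The covering numbers are thus at most $(1+K_0e^{2y}/\varepsilon)^p$. For $y\ge1$, (T2) gives
$$\sup_{r(X)\le2y}|\langle U,\Phi(X)\rangle|\le K_0s(\sqrt p\,y^{3/2}+zy)$$
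with probability at least $1-2e^{-z^2}$. Take $z$ to be a small multiple of $y/s$. For $y\ge K_0ps^2$ the right side is less than $y^2/2$. Inequality (S3) then excludes $f_U(X)\le f_U(0)$ whenever $y\le r(X)\le2y$. Sum over $y,2y,4y,\dots$. ∎

### S1.4 Concentration of the SPD Gaussian

Under $\mu$, the eigenvectors are Haar distributed and independent of the eigenvalues. The ordered eigenvalues have density proportional to $e^{-\Lambda}$, where
$$\Lambda(u)=\frac{\|u\|^2}{2\sigma^2}-\sum_{i<j}\log\sinh x_{ij}$$
(Said et al., 2017). Let $\mu_M$ be $\mu$ conditioned on $\|U\|\le M$. It is invariant under orthogonal conjugation and under $U\mapsto-U$.

**Lemma S4.**

*(a) For $y\ge0$, $\mu(\|U\|>K+y)\le e^{-y^2/(2\sigma^2)}$.*

*(b) The law $\mu_M$ satisfies $\mathrm{LSI}(K_0(T+M^2)/p)$.*

*(c) For $y\ge K$, $\mu(r^*>y)\le Ke^{-cpy}$.*

*(d) We have $1\le\alpha,\kappa\le K$, and (6) holds.*

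*Proof.* The function $\Lambda$ has Hessian at least $\sigma^{-2}I$. Its minimizer $u^\circ$ solves
$$u_i^\circ/\sigma^2=\tfrac12\sum_{j\ne i}\coth\{(u_i^\circ-u_j^\circ)/2\}.$$
Let $v$ be $\sigma$ times the decreasing vector of zeros of the Hermite polynomial of degree $p$. Then $v_i/\sigma^2=\sum_{j\ne i}(v_i-v_j)^{-1}$ and $|v_i|\le\sigma\sqrt{2p+1}$ (Szegő, 1975, Chapter VI).

At an index maximizing $u_i^\circ-v_i$, we have $(u_i^\circ-u_j^\circ)^{-1}\le(v_i-v_j)^{-1}$ for every $j\ne i$. Since $|\coth x-1/x|\le1$, it follows that $u_i^\circ-v_i\le t/2$. By symmetry, $\max_i|u_i^\circ|\le K$. Integration by parts gives
$$p=\mathbb E\langle u-u^\circ,\nabla\Lambda(u)\rangle\ge\sigma^{-2}\,\mathbb E\|u-u^\circ\|^2.$$
Part (a) follows by applying (T1) to $\|u-u^\circ\|$.

Conditioning on $\|U\|\le M$ restricts $u$ to a convex set. The map $(u,O)\mapsto O\operatorname{Diag}(u)O^T$ is then $1$-Lipschitz in $u$ and $2M$-Lipschitz in $O$. This proves (b). For (c), take $M$ to be a small multiple of $\sqrt y$. Apply Lemma S3(c) under $\mu_M$, and use (a) outside $\{\|U\|\le M\}$.

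The bounds on $\alpha$ and $\kappa$ follow from (a), $\psi\ge1$ and $\cosh\ge1$. For (6), let $\chi(u)=p^{-1}\sum_ie^{u_i}$, so that $\kappa=\mathbb E\{\chi(u)\chi(-u)\}$. We have
$$|\chi(\pm u)-\chi(u^\circ)|\le Kp^{-1/2}e^{\|u-u^\circ\|}\|u-u^\circ\|,$$
because $-u^\circ$ is a permutation of $u^\circ$. Hence $\kappa=\chi(u^\circ)^2+O(p^{-1/2})$.

The density proportional to $e^{-2\Lambda}$ has the same mode and obeys the same bounds. Its expectation $\mathbb E_2\chi$ therefore equals $\chi(u^\circ)+O(p^{-1/2})$. This expectation is a known Stieltjes–Wigert moment (see Forrester, 2020), which we recompute. Put $a_\lambda(u)=\det(e^{\lambda_iu_j})$ and $\lambda_i^0=(p+1)/2-i$. Then $a_{\lambda^0}=\prod_{i<j}2\sinh x_{ij}$ and $a_{\lambda^0}\sum_ie^{u_i}=a_{\lambda^0+e_1}$. With $s=\sigma^2/2$, Andréief's identity gives
$$\int a_\lambda a_{\lambda^0}\,dN(0,sI)=p!\,e^{s(\|\lambda\|^2+\|\lambda^0\|^2)/2}a_{\lambda^0}(s\lambda).$$
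The ratio of the values at $\lambda^0+e_1$ and $\lambda^0$ telescopes:
$$\mathbb E_2\chi=\frac{e^{sp/2}\sinh(sp/2)}{p\sinh(s/2)}=\frac{e^{t/2}-1}{t/2}+O(p^{-2}).\qquad∎$$

## S2 Proofs

### S2.1 Proof of Lemma 1

Both sums in Definition 1 are Gaussian second moments. By (1), a standard Gaussian element of $\mathfrak h$ has coefficient vector $N(0,Q)$. Thus
$$\sum_aX_aX_a^T=\bar C^{-1/2}(Q\circ\bar C)\bar C^{-1/2},\qquad \sum_aX_a^TX_a=\bar C^{1/2}(Q\circ\bar C^{-1})\bar C^{1/2}.$$
Each sum has trace between $p$ and $2p$, so $1\le\gamma\le2p$. Next use
$$\frac{2}{1+\lambda_{\max}(B)}I\preceq Q\preceq I,\qquad 1\le(\bar C^{-1})_{ii}\le1/\lambda_{\min}(\bar C).$$
The Schur product theorem gives the remaining displayed bounds. For a block-diagonal center, $\mathfrak h$ is the orthogonal sum of the algebras of the blocks. Its index is therefore the largest block index. ∎

### S2.2 Proof of Lemma 2

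We differentiate in an eigenbasis of $U$. The velocity of $\Sigma=e^U$ is $(Y\Sigma+\Sigma Y^T)/2$, and its squared affine-invariant length is the stated $G(U)[Y,Y]$. The divided-difference formula for the logarithm gives
$$(\partial_YU)_{ij}=\psi(x_{ij})(Y_+)_{ij}-x_{ij}(Y_-)_{ij}.$$
Hence $Df_U(0)[Y]=\langle U,\partial_YU\rangle=\operatorname{tr}(UY)$. Differentiating again gives $H(U)[Y,Y]=\langle Y_+,\partial_YU\rangle$. The bounds follow from $1\le\psi(x)\le1+|x|$, $|x_{ij}|\le\|U\|$, $\operatorname{tr}Y^2\ge0$ and $\|Y_-\|_F\le|Y|$. ∎

### S2.3 Proof of Proposition 1

Distinct minimizers give distinct horizontal vectors, and hence distinct minimizing geodesics from $\bar C$. This can occur only over the cut locus, which is null. For a Riemannian submersion, ambient volume is the product of base volume and fiber volume. The fiber volume is $\sqrt{\det G}\,dY$, and $\|U\|_F^2=\rho(\bar C,C)^2+2\Delta(Y)$. This proves (3), and integration over $Y$ gives (4). ∎

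### S2.4 Proof of Theorem 1

We compare the weight $W$ with its Laplace approximation and with a deterministic value:
$$W_L=(2\pi\sigma^2)^{-p/2}\sqrt{\frac{\det H_*}{\det G}},\qquad W_0=\Big(\frac\alpha{2\pi\sigma^2}\Big)^{p/2}(\det G_0)^{-1/2}.$$
Here $G_0[Y,Y]=\frac12(\operatorname{tr}Y^2+\kappa\|Y\|_F^2)$. By (1), $I\preceq G_0\preceq\kappa I$ and $\det G_0=\det(I+\kappa B)/\det(I+B)$. In view of (4) and Lemma S4(d), it remains to prove
$$e^{-K\gamma}W_0\le\mathbb E_\mu W\le e^{K\gamma}W_0. \tag{S5}$$
Steps 1–4 prove the upper bound, and Steps 5–7 prove the lower bound.

**Step 1: Removal of the tails.** On the ball $|Y|^2\le t/(1+\|U^*\|)$, inequality (2) gives $\Delta(Y)\le Kp\sigma^2$. Therefore $\mathcal I\ge\{c\sigma^2/(1+\|U^*\|)\}^{p/2}$. Since $H_*\succeq0$ and $\|U^*\|\le\|U\|+r^*$, another use of (2) gives
$$\max(W,W_L)\le W_0\,e^{Kp(1+\|U\|)}(1+r^*)^{p/2}.$$
By Lemma S4, the fourth moments of $W/W_0$ and $W_L/W_0$ are at most $e^{K_1p}$, for some $K_1\ge3$ depending only on $T$.

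Choose $M$ and $r_1$, depending only on $T$, so that
$$\mathcal A=\{\|U\|\le M,\ r^*\le r_1\}\quad\text{satisfies}\quad\mu(\mathcal A^c)\le e^{-K_1p}.$$
By Cauchy–Schwarz, $\mathcal A^c$ contributes at most $W_0^2$ to $\mathbb E_\mu W^2$ and to $\mathbb E_\mu W_L^2$. By Lemma S3(b), every minimizer satisfies $|X^*|\le\ell$ on $\mathcal A$, where $\ell\ge2$ depends only on $T$. Write $\mathbb E_M$ for expectation under $\mu_M$. This law satisfies $\mathrm{LSI}(K/p)$.

**Step 2: Means.** Conditioning on $\|U\|\le M$ changes the expectations defining $\alpha$ and $\kappa$ by $O(e^{-cp})$.

The second term of $H$ in Lemma 2 is linear in $U$ and has mean zero. The mean of the first term is an orthogonally invariant form on $\mathbb S^p$. The associated operator fixes $I$ and is a scalar $\alpha'\ge1$ on traceless matrices. Its trace is $\mathbb E_M\sum_{i\le j}\psi(x_{ij})$, so $\alpha'=\alpha+O(1/p)$. Thus $\bar H=\mathbb E_MH$ satisfies
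$$\bar H\succeq I,\qquad \|\bar H-\alpha I\|_1\le K.$$

Similarly, symmetry under $U\mapsto-U$ gives
$$\mathbb E_M\|e^{-U/2}Ye^{U/2}\|_F^2=\mathbb E_M\sum_{i,j}\cosh(u_i-u_j)Y_{ij}^2.$$
This invariant form separates scalar, traceless symmetric and skew matrices. Taking traces shows that its eigenvalues on these spaces are $1$, $\kappa+O(1/p)$ and $\kappa+O(1/p)$. Hence $\bar G=\mathbb E_MG$ satisfies $\|\bar G-G_0\|_1\le K$.

Finally, let $\zeta(U)\in\mathfrak h$ be the gradient at $X=0$ of $\operatorname{tr}H(U^X)$. We claim that $\mathbb E_M\zeta=0$. Recall that $f_U(X)=\frac12d_{\rm AI}(e^{-\Phi(X)},e^U)^2$. By the symmetries of $\mu_M$, its mean depends only on the spectrum of $\Phi(X)$ and is unchanged when that spectrum is negated. The spectrum of $\Phi(-X)$ is the negative of that of $\Phi(X)$. Thus $X\mapsto\mathbb E_Mf_U(X)$ is even, and its third derivatives vanish at zero. This proves the claim.

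**Step 3: Fluctuations.** By (S2) and the variance inequality,
$$\mathbb E_M\|H-\bar H\|_F^2+\mathbb E_M\|G-\bar G\|_F^2\le K\gamma. \tag{S6}$$
The spectrum of $G$ lies in $[e^{-2M},e^{2M}]$. A second-order expansion therefore gives $\mathbb E_M\log\det G=\log\det G_0+O(\gamma)$.

By (S1), both $\operatorname{tr}H$ and $\log\det G$ are $K\sqrt{p\gamma}$-Lipschitz in $U$. The map $\zeta$ is $K\gamma$-Lipschitz. As it is centered and has $p$ coordinates, $\mathbb E_M|\zeta|\le K\gamma$. Define
$$D(U)=\gamma+|\operatorname{tr}H-\alpha p|+|\zeta|+|\log\det G-\log\det G_0|.$$
Since $1\le\gamma\le2p$, (T1) gives, for each fixed $\lambda>0$,
$$\mathbb E_Me^{\lambda D}\le e^{K_\lambda\gamma}. \tag{S7}$$

On $\mathcal A$, expand $\operatorname{tr}H(U^X)$ to second order along the segment from $0$ to $X^*$. Inequalities (S1) and (S2) give
$$|\operatorname{tr}H_*-\alpha p|\le KD,\qquad \|H_*-H(U)\|_F^2\le K\gamma. \tag{S8}$$

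**Step 4: The upper bound.** The gradient of $\Delta$ vanishes at zero. When $\|U^*\|$ and $\|Y\|$ are bounded, Lemma S1(a) gives
$$\Delta(Y)=\tfrac12H_*[Y,Y]+R_3(Y)+O(\|Y\|_4^4),\qquad |\nabla R_3(Y)|\le K\|Y\|_4^2, \tag{S9}$$
where $R_3$ is a homogeneous cubic. Oddness of the cubic term is also exploited in the high-dimensional Laplace analysis of Katsevich (2023).

For $Y\sim N(0,\sigma^2\alpha^{-1}I)$ on $\mathfrak h$,
$$\mathcal I=(2\pi\sigma^2/\alpha)^{p/2}\,\mathbb E\exp\big[-\{\Delta(Y)-\alpha|Y|^2/2\}/\sigma^2\big].$$
Restrict the expectation to $|Y|^2\le2T$, which has probability at least $1/2$, and apply Jensen's inequality. The conditional law is rotation invariant, and its covariance is at most $\sigma^2\alpha^{-1}I$. The cubic term has mean zero. By Lemma S2, the quartic term contributes $O(\sigma^2p\gamma)=O(\gamma)$. Thus, on $\mathcal A$,
$$\log\mathcal I\ge\frac p2\log\frac{2\pi\sigma^2}\alpha-\frac12|\operatorname{tr}H_*-\alpha p|-K\gamma.$$
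Concavity of the logarithm also gives $\log\det H_*\le p\log\alpha+(\operatorname{tr}H_*-\alpha p)/\alpha$. By (S8), both $W$ and $W_L$ are at most $W_0e^{KD}$ on $\mathcal A$. Step 1 and (S7) now yield
$$\mathbb E_\mu W^2+\mathbb E_\mu W_L^2\le e^{K\gamma}W_0^2. \tag{S10}$$

**Step 5: Typical fibers.** We prove the following statement.

*For each $\delta\in(0,1]$ there is $c_\delta>0$ such that, if $\gamma\le c_\delta p$, some event $\mathcal E\subset\mathcal A$ has $\mu(\mathcal E^c)\le e^{-c_\delta p}$. On $\mathcal E$, the conclusions of Theorem 3(a) hold and $\|X^*\|_4\le\delta$.*

Let $\eta=(\gamma/p)^{1/4}\le1$, and let $N(\varepsilon)$ be the covering number of the unit ball of $\mathfrak h$ in the norm $\|\cdot\|_4$. Lemma S2, (T3) and a volume comparison give
$$\log N(\varepsilon)\le\min\{Kp\eta^2/\varepsilon^2,\ p\log(1+3/\varepsilon)\}.$$
Splitting the integral at $\eta$ gives
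$$\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon\le K\sqrt p\,\eta\log(e/\eta). \tag{S11}$$

Fix a small $\varepsilon>0$ and put $\xi=\nabla f_U(0)$. Enlarge $\ell$ if necessary, independently of $\varepsilon$. If $\eta$ is small enough in terms of $\varepsilon$, the following hold outside a set of $\mu_M$-probability $Ke^{-c\varepsilon^2p}$:

1. $\|H(U)-\bar H\|\le\varepsilon$.
2. $|\langle U,D^2\Phi(X')[X,X]\rangle|\le\varepsilon|X|^2$ for all $X$ and all $|X'|\le2\ell$.
3. $|\xi|\le\ell/4$ and $\|\bar H^{-1}\xi\|_4\le\varepsilon$.

For item 1, consider the process $(H-\bar H)[X,X]$ on the unit ball. By Lemma S1(a) and Hölder's inequality, its increment between $X$ and $\tilde X$ is $K\|X-\tilde X\|_4$-Lipschitz in $U$. The increments are thus sub-Gaussian for the metric $Kp^{-1/2}\|\cdot\|_4$. Apply (T2) and (S11), with $y$ a small multiple of $\varepsilon\sqrt p$.

Item 2 follows in the same way. The process is centered and linear in $U$. For $|X|\le1$ and $|X'|\le2\ell$, the map $(X,X')\mapsto D^2\Phi(X')[X,X]$ is $K$-Lipschitz from $\|\cdot\|_4$ to $\|\cdot\|_F$.

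For item 3, $\xi$ is a centered linear contraction of $U$. Hence $\mathbb E_M|\xi|^2\le K$, and Lemma S2 gives $\mathbb E_M\|\bar H^{-1}\xi\|_4\le K\eta$. Apply (T1).

Let $\mathcal E$ be the subset of $\mathcal A$ on which all three items hold. The first Newton iterate is $Y_1=-H(U)^{-1}\xi$. Items 1 and 3 give $|Y_1|\le\ell/2$ and $\|Y_1\|_4\le K\varepsilon$. Taylor's formula and Hölder's inequality give
$$|\nabla f_U(Y_1)|\le K\|Y_1\|_4^2\le K\varepsilon^2.$$
On the ball $|X-Y_1|\le\varepsilon$ we have $\|X\|\le K\varepsilon$. Since $\|\partial_EH\|\le K\|E\|$, the Hessian there is $K$-Lipschitz and at least $(1-K\varepsilon)I\succeq I/2$. For small $\varepsilon$, the Newton–Kantorovich theorem gives quadratic convergence to a critical point $Y_\infty$ with $|Y_\infty-Y_1|\le K\varepsilon^2$. In particular, $|Y_\infty|\le\ell$ and $\|Y_\infty\|_4\le K\varepsilon\le\delta$.

It remains to show that $Y_\infty$ is the unique global minimizer. Put $U_\infty=U^{Y_\infty}$. Then $U_\infty\in\mathcal H$ and $\|U_\infty-U\|\le K\varepsilon$. For $|X|\le2\ell$, write
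$$\Psi(X)=\Phi(X)-X_+=\int_0^1(1-v)D^2\Phi(vX)[X,X]\,dv.$$
Lemma S1(a) gives $\|\Psi(X)\|_1\le K|X|^2$. Horizontality and item 2 then give
$$|\langle U_\infty,\Phi(X)\rangle|=|\langle U_\infty,\Psi(X)\rangle|\le K\varepsilon|X|^2.$$
By (S3) and Lemma S3(b), for small $\varepsilon$,
$$f_U(Y_\infty+X)-f_U(Y_\infty)\ge(c-K\varepsilon)|X|^2>0\qquad(0<|X|\le2\ell).$$
Every global minimizer has norm at most $\ell$, so it equals $Y_\infty$. Finally, $1\le\gamma\le c_\delta p$ forces $p\ge1/c_\delta$. Taking $c_\delta$ small absorbs the prefactor in the probability bound.

**Step 6: The Laplace remainder.** Let $\mathcal G$ be the set of fibers with a unique minimizer, $\|U^*\|\le M+1$ and $H_*\succeq I/2$. On such a fiber, let $\varphi$ be the density of $N(0,\sigma^2H_*^{-1})$, and put $R(Y)=\Delta(Y)-\frac12H_*[Y,Y]$. We claim that, for some $\delta$ depending only on $T$,
$$\int_{\|Y\|_4\le\delta}e^{\pm R(Y)/\sigma^2}\varphi(Y)\,dY\le e^{K\gamma}. \tag{S12}$$

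Let $m_4$ be the mean of $\|Y\|_4$ under $\varphi$. Lemma S2 and (T1) give
$$m_4\le K\sigma(p\gamma)^{1/4},\qquad \Pr(\|Y\|_4>m_4+y)\le e^{-y^2/(8\sigma^2)}. \tag{S13}$$
When $\|Y\|_4\le\delta$, we have $\|Y\|_4^4\le8m_4^4+8\delta^2(\|Y\|_4-m_4)_+^2$. For any fixed $K'$, a sufficiently small $\delta$ therefore gives
$$\int_{\|Y\|_4\le\delta}e^{K'\|Y\|_4^4/\sigma^2}\varphi\,dY\le2e^{8K'm_4^4/\sigma^2}\le e^{K\gamma}. \tag{S14}$$

The set $\{\|Y\|_4\le\delta\}$ is convex and symmetric. Conditioned on it, $\varphi$ satisfies $\mathrm{LSI}(2\sigma^2)$ and $R_3$ has mean zero. By (S9) and the last inequality in (T1), the integral of $e^{\pm2R_3/\sigma^2}\varphi$ over this set is at most the left side of (S14). The required $K'$ does not depend on $\delta\le1$. Cauchy–Schwarz and (S9) prove (S12). We fix this $\delta$ in Step 5.

**Step 7: The lower bound.** First suppose $\gamma\le c_\delta p/3$, so that $\mu(\mathcal E^c)\le1/20$. By Markov's inequality, $\mathcal E$ has conditional probability at least $1/2$ on a set of fibers of probability at least $9/10$. These fibers belong to $\mathcal G$. On them, (3) and (S12) give
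$$\mathcal I\le2\int_{\|Y\|_4\le\delta}e^{-\Delta(Y)/\sigma^2}dY\le e^{K\gamma}(2\pi\sigma^2)^{p/2}(\det H_*)^{-1/2}.$$
That is, $W\ge e^{-K\gamma}W_L$.

By (S6) and (S7), both $D$ and $\|H(U)-\alpha I\|_F^2$ are at most $K\gamma$ with $\mu_M$-probability at least $9/10$. Since $H_*\succeq I/2$ on $\mathcal E$,
$$\log\det H_*\ge p\log\alpha+\frac{\operatorname{tr}H_*-\alpha p}\alpha-K\|H_*-\alpha I\|_F^2.$$
Together with (S8), this gives $W_L\ge e^{-K\gamma}W_0$. All these events hold together with probability at least $1/2$, which proves the lower bound in (S5).

Now suppose $\gamma>c_\delta p/3$. Use the same Markov argument with $\mathcal A$ in place of $\mathcal E$. With probability at least $1/2$,
$$\mathcal I\le2\operatorname{vol}\{|Y|\le\ell\}\le(K/p)^{p/2}\le(K\sigma^2)^{p/2},\qquad \det G\le e^{2Mp}.$$
The last bound on $\mathcal I$ uses $t\ge1/T$. Hence $\mathbb E_\mu W\ge e^{-Kp}W_0\ge e^{-K\gamma}W_0$, after enlarging $K$. This completes (S5). ∎

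Combining (4), (S5) and (S10), we record that every measurable set $S$ of fibers satisfies
$$P(S)\le e^{K\gamma}\mu(S)^{1/2}. \tag{S15}$$

### S2.5 Proof of Theorem 2

We convert the bounds on $\log Z$ into bounds on its gradient. Identify $\operatorname{Log}_{\bar C}(C)$ with $U^*\in\mathcal H$, so that $b=\mathbb E_PU^*$. By (S15) and Lemma S4, $P(\|U^*\|>y)\le e^{Kp-cpy}$ for $y\ge K$. Hence $\mathbb E_P\|U^*\|^2\le K$.

**Part (a).** Suppose $b\ne0$. Put $E=b/\|b\|_F$, $s=\sqrt{\gamma/(2p)}\le1$ and $\bar C_s=C(sE)$. The calculation in Lemma 2 also applies along the one-parameter group generated by the symmetric matrix $-E$. It gives
$$\rho(\bar C_s,C)^2\le d_{\rm AI}(e^{sE},e^{U^*})^2\le\rho(\bar C,C)^2-2s\langle U^*,E\rangle+s^2(2+\|U^*\|).$$
By Jensen's inequality,
$$\log Z(\bar C_s,\sigma)-\log Z(\bar C,\sigma)\ge(s\|b\|_F-Ks^2)/\sigma^2. \tag{S16}$$

The algebra at $\bar C_s$ is orthogonally conjugate to $e^{-sE/2}\mathfrak he^{sE/2}$. Its squared norm is $G(sE)$. By (2), $\gamma(\bar C_s)\le e^4\gamma$.

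The matrices $\frac12\{I+B(\bar C_s)\}$ and $\frac12\{I+\kappa B(\bar C_s)\}$ represent the forms $G(sE)$ and $\kappa G(sE)-\frac{\kappa-1}2\operatorname{tr}Y^2$. Both forms lie between $cI$ and $KI$ on $\mathfrak h$. By (S1), their log determinants change by at most $Ks\sqrt{p\gamma}\le K\gamma$ between $0$ and $s$.

Theorem 1 therefore bounds the left side of (S16) by $K\gamma$. We conclude that $\|b\|_F\le K(\sigma^2\gamma/s+s)\le K\sqrt{\gamma/p}$.

**Part (b).** Let $\bar C_\theta$ have $\lfloor p/k\rfloor$ equicorrelation blocks of size $k$ with correlation $\theta$, followed by an identity block. Then $\gamma\le2k$. Each equicorrelation block contributes to $B$ the eigenvalue $1$ and, with multiplicity $k-1$, the eigenvalue
$$\beta(\theta)=1+\frac{k\theta^2}{(1-\theta)\{1+(k-1)\theta\}}.$$
The total multiplicity of $\beta(\theta)$ is at least $p/4$. Also, $\beta(1/4)\le4/3$ and $\beta(1/2)\ge5/3$.

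The condition $2\le k\le cp$ makes $p$ large, so (6) keeps $\kappa-1$ bounded away from zero. Theorem 1 gives a constant $c_1>0$, depending only on $T$, such that
$$\log Z(\bar C_{1/4},\sigma)-\log Z(\bar C_{1/2},\sigma)\ge c_1p-Kk\ge c_1p/2.$$

Divide each equicorrelation block by $1-\theta$, which leaves its fiber unchanged. Only one eigenvalue of the block now varies, and it moves from $(k+3)/3$ to $k+1$. The curve $\bar C_\theta$, $1/4\le\theta\le1/2$, thus has length at most $\sqrt{p/k}\,\log3$. At some point on it, $\|\nabla\log Z\|\ge c\sqrt{pk}$. Multiplication by $\sigma^2$ proves (b).

**Part (c).** The upper bound follows from $\|U^*\|_F^2\le p\|U^*\|^2$. For the lower bound, $V$ is nondecreasing along rays, so integration by parts gives $\mathbb E_\mu\|U\|_F^2\ge\sigma^2p(p+1)/2$. Applying (T1) to $\|u\|=\|U\|_F$ gives $\mu(\|U\|_F\le2c\sqrt p)\le e^{-cp^2}$ for large $p$.

Now use $\|U^*\|_F\ge\|U\|_F-r^*$, Lemma S4(c) and (S15). They give
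$$P(\|U^*\|_F\le c\sqrt p)\le e^{Kp-cp^{3/2}}\le1/2$$
for large $p$. Since $\|b\|_F\le K$ by (a), the result follows. ∎

### S2.6 Proof of Theorem 3

Take $\mathcal E$ from Step 5 above, which proves (a). The weight (7) replaces the conditional law on each fiber by the Gaussian $\varphi$. Indeed, $w=W_Le^{R(Y)/\sigma^2}$, and on $\mathcal G$ identity (3) becomes
$$(Z_+/Z)\,w\,\mu(dU)=P(dC)\,\varphi(Y)\,dY. \tag{S17}$$

Let $\mathcal E'$ be the event that the fiber belongs to $\mathcal G$ and $\|Y\|_4\le\delta$. It contains $\mathcal E$. By (S17), (S12), (4) and (S10),
$$\mathbb E_\mu(w^2\mathbf 1_{\mathcal E'})\le e^{K\gamma}\frac Z{Z_+}\mathbb E_PW_L=e^{K\gamma}\mathbb E_\mu(WW_L)\le e^{K\gamma}W_0^2.$$
Together with (S5), this proves the second-moment bound.

By (S17), $\omega\,d\mu$ projects to a measure dominated by $P$. Its missing mass is at most
$$P(\mathcal G^c)+\sup_{\mathcal G}\int_{\|Y\|_4>\delta}\varphi\,dY+\frac{Z_+}Z\mathbb E_\mu(w\mathbf 1_{\mathcal E'\setminus\mathcal E}).$$
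The first and third terms are at most $e^{K\gamma}\mu(\mathcal E^c)^{1/2}$, by (S15) and Cauchy–Schwarz. When $\gamma/p$ is small, (S13) gives $m_4\le\delta/2$ and bounds the second term by $e^{-\delta^2/(32\sigma^2)}$. Decreasing $c$ in the hypothesis $\gamma\le cp$ makes the total at most $e^{-cp}$. This proves (b).

For (c), all proposals belong to $\mathcal E$ except with probability $Ne^{-cp}$. We may therefore analyze the weights $\omega_i$ at that cost. Chebyshev's inequality for their mean $\bar\omega$ gives the claim about $\widehat Z$. For $0\le\phi\le1$,
$$\Big|\frac{\sum_i\omega_i\phi_i}{\sum_i\omega_i}-\frac1N\sum_i\omega_i\phi_i\Big|\le|1-\bar\omega|,$$
where the ratio takes any value in $[0,1]$ if all weights vanish. The right side has mean at most $(e^{K\gamma}/N)^{1/2}+e^{-cp}$. Part (b) completes the total variation bound. ∎

### S2.7 Proof of Theorem 4

We first identify $q$ as the density in normal coordinates. We then show that $\mathcal U$ nearly coincides with the set of minimizing directions. All constants in this proof are absolute.

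The differential of $(U,Y)\mapsto U^Y$ on $\mathcal H\times\mathfrak h$, at $Y=0$, is block triangular with diagonal blocks $I$ and $H(U)$. Dividing ambient volume by fiber volume shows that $U\mapsto C(U)$ has Jacobian $e^V|\det H|/\sqrt{\det G}$ on $\mathcal H$.

Let $\mathcal D$ be the set of $U\in\mathcal H$ for which zero minimizes $f_U$. On $\mathcal D$ we have $H\succeq0$ and $\rho(\bar C,C(U))=\|U\|_F$. Almost every correlation matrix has exactly one preimage in $\mathcal D$. The area formula gives
$$\int_{\mathcal D}\phi(C(U))\,q(U)\,dU=Z\,\mathbb E_P\phi. \tag{S18}$$

**Log-concavity.** Write $V(U)=\frac12\operatorname{Tr}h(\frac12\operatorname{ad}U)$, where $h(x)=\log(\sinh x/x)$ and $\operatorname{ad}U$ acts on all matrices by commutation. Both $h$ and $x^2/6-h$ are convex, and so are their trace functions. Since $\|\operatorname{ad}E\|_F^2\le2p\|E\|_F^2$,
$$0\preceq\nabla^2V\preceq(p/12)I$$
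everywhere. On $\|U\|\le1/2$, inequality (2) bounds $H^{-1}$ and $G^{-1}$. By (S1), (S2) and $\gamma\le2p$, the Hessians of $\log\det H$ and $\log\det G$ have norm at most $K_0p$. Part (a) follows when $m_0\le1/2$ and $t_0$ is small.

**Minimizing directions.** Let $U\in\mathcal U$ and $0<r(X)\le1$. Lemma S3(b) and Lemma S1(a) give $\|\Phi(X)-X_+\|_1\le K_0r(X)^2$. By horizontality and (S3),
$$f_U(X)-f_U(0)\ge(\tfrac12-K_0m_0)\,r(X)^2.$$
Fix $m_0$ so that the coefficient is positive. Then $\mathcal U\setminus\mathcal D\subset\{r^*>1\}$.

Let $\nu$ be the law on $\mathcal H$ with density proportional to $\exp\{-\|U\|_F^2/(2\sigma^2)+V\}$. It is even and satisfies $\mathrm{LSI}(2\sigma^2)$ when $t_0\le6$. A $1/4$-net of the unit sphere gives
$$\nu(\|U\|>y)\le2\cdot9^pe^{-y^2/(16\sigma^2)},\qquad\text{and hence}\qquad \mathbb E_\nu e^{6p\|U\|}\le e^{K_0p}.$$
Combine this tail bound with Lemma S3(c) at $y=1$. There is an absolute $c>0$ such that, for all sufficiently small $t_0$,
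$$\nu(\mathcal U)\ge1/2,\qquad \nu(\mathcal U\,\triangle\,\mathcal D)\le K_0e^{-c/\sigma^2}.$$

By (2), the ratio $\det H/\sqrt{\det G}$ lies in $[0,e^{3p\|U\|}]$ on $\mathcal U\cup\mathcal D$. It is at least $e^{-3pm_0}$ on $\mathcal U$. Cauchy–Schwarz under $\nu$ gives
$$\int_{\mathcal U\triangle\mathcal D}q\le\exp\{K_0p-c/(2\sigma^2)\}\int_{\mathcal U}q.$$
Since $p\le t_0/\sigma^2$, a further decrease of $t_0$ makes the factor at most $e^{-c/(4\sigma^2)}$. Parts (b) and (c) follow from (S18). ∎
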